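# The exact lower-bound condition on the resolvent parameters of a modified Krasnoselskii-Mann algorithm with regular weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sow's algorithm $x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)ST_{r_n}x_n$ in Hilbert spaces, where $S$ is nonexpansive and $T_r$ is the resolvent of a monotone equilibrium problem. Suppose that $\sup\alpha_n<1$, $\lambda_n\to1$, and that the weights $\varepsilon_n=\alpha_n(1-\lambda_n)$ tend to zero with $1/\varepsilon_{n+1}-1/\varepsilon_n$ bounded. We determine exactly those sequences $\{\rho_n\}$ for which the bounds $r_n\ge\rho_n$ guarantee strong convergence to the minimum-norm common solution whenever a common solution exists. The criterion involves only averages of $\rho_n^2$ over blocks with length of order $\varepsilon_n^{-1/2}$. When $\varepsilon_n=1/(n+2)$, it is enough that $r_n$ stay away from zero along the perfect squares, and the exponent $2$ cannot be increased. Sufficiency is proved under weaker regularity, and also for viscosity schemes and demiclosed strongly quasi-nonexpansive mappings.

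*AMS Mathematics Subject Classification (2020):* 47H05; 47H10; 47J25

*Key words and phrases:* Krasnoselskii-Mann algorithm; Strong convergence; Equilibrium problems; Resolvent parameters; Nonexpansive mappings

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. A map $S:K\to K$ is *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ on $K$, and $Fix(S)$ stands for its fixed point set. For $f:K\times K\to\mathbb R$, write
$$EP(f)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
All bifunctions below satisfy the usual conditions, for $x,y,z\in K$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, the resolvent $T_rx$ is the unique $u\in K$ with
$$f(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in K.\tag{1.1}$$

Mann's method [8] need not converge strongly. Halpern [6] obtained strong convergence by adding an anchor, and Moudafi [10] replaced the anchor by a contraction. Takahashi and Takahashi [14] combined the latter method with $T_{r_n}$ to find a point of $F:=EP(f)\cap Fix(S)$, assuming among other things that $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. In 2021, Sow proved the following under the same assumptions on $r_n$.

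**Theorem 1.1** (Sow [12, Theorem 4.1]). *Let $K$ be a closed convex cone, $S$ nonexpansive and $F\neq\emptyset$. Let $\alpha_n,\lambda_n\in(0,1)$ satisfy $\alpha_n\to0$, $\lambda_n\to1$ and $\sum\alpha_n(1-\lambda_n)=\infty$. Suppose that $\liminf r_n>0$ and that $\{\alpha_n\},\{\lambda_n\},\{r_n\}$ have bounded variation. Then, for $x_0\in K$, the sequence*
$$x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)ST_{r_n}x_n\tag{1.2}$$
*converges strongly to the minimum-norm element of $F$.*

The closest work we know on small $r_n$ is due to Sulaver. Call $S$ *strongly quasi-nonexpansive* if, for some $\kappa>0$,
$$\|Sx-z\|^2\le\|x-z\|^2-\kappa\|x-Sx\|^2\qquad(x\in K,\ z\in Fix(S)).\tag{1.3}$$

**Theorem 1.2** (Sulaver [13, Theorem 3.1(1)]). *Let $S$ be strongly quasi-nonexpansive with $I-S$ demiclosed at zero, let $F\ne\emptyset$, and let $g:K\to K$ be a contraction. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and*
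$$\sum_{\{n:\ r_n^2\le M\alpha_n\}}\alpha_n<\infty\qquad\text{for every }M>0.$$
*Then $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)ST_{r_n}x_n$, $x_0\in K$, converges strongly to the fixed point of $P_Fg$.*

Sulaver also showed that the exponent of $r_n$ is sharp for power sequences. However, both theorems restrict $r_n$ at all, or nearly all, indices. This suggests the following question.

**Question 1:** Exactly which lower bounds $r_n\ge\rho_n$ guarantee the conclusion of Theorem 1.1, if nothing else is known about the positive numbers $r_n$?

We consider a scheme containing both algorithms. Given a contraction $g:H\to H$ and $x_0\in H$, let
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_n\big(\lambda_nx_n+(1-\lambda_n)g(x_n)\big)+(1-\alpha_n)Su_n.\tag{1.4}$$
Put $\varepsilon_n=\alpha_n(1-\lambda_n)$ and $\ell_n=\varepsilon_n^{-1/2}$. We always assume
$$\alpha_n>0,\quad\sup\alpha_n<1,\quad0\le\lambda_n<1,\quad\varepsilon_n\to0,\quad\sum\varepsilon_n=\infty.\tag{C}$$
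The *weight* of $E\subset\mathbb N$ is $\varepsilon(E)=\sum_{n\in E}\varepsilon_n$. Let $W_k$ be the shortest interval of integers that starts at $k$ and has weight at least $1$. Define the upper density
$$\bar d(E)=\limsup_{k\to\infty}\varepsilon(E\cap W_k).$$
It is subadditive and vanishes on sets of finite weight. For numbers $\rho_n\ge0$, set
$$E(M,L)=\Big\{k:\ \frac1{L\ell_k}\sum_{k\le n<k+L\ell_k}\rho_n^2\le M\varepsilon_k\Big\}.$$
Our criterion is
$$\lim_{L\to\infty}\bar d\big(E(M,L)\big)=0\qquad\text{for every }M>0.\tag{D}$$

We prove that (D) is the exact answer to Question 1 when (C) holds, $\lambda_n\to1$, and the weights are regular in the sense that
$$\sup_n|\varepsilon_{n+1}^{-1}-\varepsilon_n^{-1}|<\infty\tag{R}$$
(Corollary 4.4). Condition (R) covers all weights $c(n+n_0)^{-s}$ with $0<s\le1$. For sufficiency, $\ell_{n+1}-\ell_n\to0$ is enough. Unlike the earlier hypotheses, (D) can leave $r_n$ unrestricted outside a set of density zero. Necessity refers to the guarantee for *all* sequences $r_n\ge\rho_n$. We do not claim that each individual sequence violating (D) fails.

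The proofs use several known ideas. Lemma 2.4 combines the selection of indices with little descent, as in Maingé [7] and in [13], with F. Riesz's rising sun argument. Section 3 adapts the comparison with implicit schemes from nonlinear semigroup theory [2, 5], and a weak limit is identified by Opial's argument [11]. In the counterexample, a slow rotation is frozen by repeated projections, as in the Zeno effect [9].

## 2. Preliminaries

Standard facts on convex functions and monotone operators can be found in [1].

**Lemma 2.1** (Browder's demiclosedness principle, see [1]). *If $S:K\to K$ is nonexpansive, then $I-S$ is demiclosed at zero: $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $Sz=z$.*

**Lemma 2.2** ([3, 4]). *Under (A1)–(A4), $T_r:H\to K$ is well defined and firmly nonexpansive, and $Fix(T_r)=EP(f)$ is closed and convex. If $z\in K$ and $f(y,z)\le0$ for all $y\in K$, then $z\in EP(f)$.*

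From here through Theorem 4.1 we assume (C), $F\ne\emptyset$, and one of the following:

(S1) $S$ is nonexpansive and $\lambda_n\to1$;

(S2) $S$ is strongly quasi-nonexpansive and $I-S$ is demiclosed at zero.

In either case $C:=Fix(S)$ is closed and convex and (1.3) holds, with $\kappa=0$ under (S1). Let $\gamma<1$ be a Lipschitz constant of $g$, and let $x^*$ be the fixed point of $P_Fg$. Translating the data, we assume $x^*=0$. Then $a:=g(0)$ satisfies
$$\langle a,z\rangle\le0\qquad\forall z\in F.\tag{2.1}$$
Put $t_*=1-\sup\alpha_n$ and $t_n=(1-\alpha_n)/(1-\varepsilon_n)\in[t_*,1]$. Then (1.4) reads
$$y_n=(1-t_n)x_n+t_nSu_n,\qquad x_{n+1}=\varepsilon_ng(x_n)+(1-\varepsilon_n)y_n.$$
We write
$$R_n=\|x_n\|^2,\qquad\Delta_n=\|x_n\|^2-\|y_n\|^2,\qquad\sigma_n=\|x_n-u_n\|/r_n.$$
The letter $c$ denotes positive constants which may change from line to line.

**Lemma 2.3.** *The sequences $\{x_n\},\{y_n\},\{u_n\}$ are bounded, and $\|x_{n+1}-y_n\|\le c\varepsilon_n$. For $w\in C$ and $y\in K$,*
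$$\|y_n-w\|^2\le\|x_n-w\|^2-2t_nr_nf(w,u_n),\tag{2.2}$$
$$\|y_n-w\|\le\|x_n-w\|+\|x_n-u_n\|,\tag{2.3}$$
$$f(y,u_n)\le\sigma_n\|y-u_n\|,\tag{2.4}$$
$$\|x_n-u_n\|^2+\frac{\lambda_n\varepsilon_n}{1-\lambda_n}\|x_n-Su_n\|^2+\kappa\|u_n-Su_n\|^2\le\frac{\Delta_n}{t_*}.\tag{2.5}$$
*For large $n$,*
$$R_{n+1}\le R_n-\tfrac12\Delta_n+2\varepsilon_n\big(\langle a,y_n\rangle-(1-\gamma)R_n+c\varepsilon_n\big).\tag{2.6}$$

*Proof.* Inequality (2.3) follows from (1.3). From (1.1) and (A2) we get (2.4) and
$$\|u_n-w\|^2\le\|x_n-w\|^2-\|x_n-u_n\|^2-2r_nf(w,u_n).$$
Insert this and (1.3) into
$$\|y_n-w\|^2=(1-t_n)\|x_n-w\|^2+t_n\|Su_n-w\|^2-t_n(1-t_n)\|x_n-Su_n\|^2.$$
This gives (2.2). With $w=0$ it gives (2.5), because $f(0,u_n)\ge0$ and $1-t_n\ge\alpha_n\lambda_n$.

In particular $\|u_n\|,\|y_n\|\le\|x_n\|$. Hence $\|x_{n+1}\|\le\max\{\|x_n\|,\|a\|/(1-\gamma)\}$, which proves the first assertions. Finally, expand $\|\varepsilon_ng(x_n)+(1-\varepsilon_n)y_n\|^2$ and use $\langle g(x_n),y_n\rangle\le\gamma R_n+\langle a,y_n\rangle$ to obtain (2.6). □

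**Lemma 2.4.** *If $x_n\not\to0$, there are $\delta,\mu>0$ and $G\subset\mathbb N$ with $\bar d(G)\ge\mu$ such that*
$$\sum_{k\le n<l}\Delta_n\le4\sum_{k\le n<l}\varepsilon_n\big(\langle a,y_n\rangle-\delta\big)\tag{2.7}$$
*whenever $k\in G$, $l>k$ and $\varepsilon([k,l))\le\mu$.*

*Proof.* Let $R=\limsup R_n>0$, and choose $c_1>0$ with $R_{n+1}\le R_n+c_1\varepsilon_n$. Put $\nu=\min\{1/2,R/(4c_1)\}$ and $\delta=(1-\gamma)R/4$. By (C) there are intervals $V_j=[i_j,m_j)$ with $i_j\to\infty$, $R_{m_j}\to R$ and $\varepsilon(V_j)\to\nu$.

On $V_j$ we have $R_n\ge3R/4-o(1)$. For large $j$ and $n\in V_j$, (2.6) therefore yields
$$\xi_n:=2\varepsilon_n(\langle a,y_n\rangle-\delta)-\tfrac12\Delta_n\ge R_{n+1}-R_n+2\delta\varepsilon_n.$$
So $\sum_{V_j}\xi_n\ge\delta\nu$ for large $j$. Also $\xi_n\le c_2\varepsilon_n$ for some $c_2>0$.

Let $G_j$ consist of those $k\in V_j$ for which $\sum_{k\le n<l}\xi_n\ge0$ for all $l\in(k,m_j]$. Scanning from left to right, we can partition $V_j$ into singletons from $G_j$ and intervals on which the sum of $\xi_n$ is negative. Thus $\varepsilon(G_j)\ge\delta\nu/c_2=:2\mu$.

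Delete from $G_j$ the indices $k$ with $\varepsilon([k,m_j))\le\mu$, whose total weight is at most $\mu$. Let $G$ be the union of the remaining sets over large $j$. Since $V_j\subset W_{i_j}$, this set has the required properties. □

## 3. Implicit Method

We shall compare (1.4) with an implicit scheme for the restriction of $f$ to $C$. Let
$$\mathcal B=\{(w,b)\in C\times H:\ f(w,y)\ge\langle b,y-w\rangle\ \ \forall y\in C\}.$$

**Lemma 3.1.** *(a) For $v\in C$ and $h>0$ there is $w$ with $(w,(v-w)/h)\in\mathcal B$. It satisfies $\|v-w\|^2\le hf(w,v)$, and $w\to v$ as $h\downarrow0$.*

*(b) For $(w_0,b_0)\in\mathcal B$ and $h>0$ there are $(w_i,b_i)\in\mathcal B$, $i\ge1$, such that*
$$w_i+hb_i=w_{i-1},\qquad\|b_i\|^2+\|b_i-b_{i-1}\|^2\le\|b_{i-1}\|^2.\tag{3.1}$$

*Proof.* (a) Apply Lemma 2.2 to $f|_{C\times C}$ to get $w$, and take $y=v$ to get the inequality. Since $f(v,\cdot)$ has a continuous affine minorant,
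$$f(w,v)\le-f(v,w)\le c_v(1+\|v-w\|).$$
Hence $w\to v$.

(b) The pairs exist by (a). By (A2), any two pairs in $\mathcal B$ satisfy $\langle b-b',w-w'\rangle\ge0$. Thus $\langle b_{i-1}-b_i,b_i\rangle\ge0$, which gives (3.1). □

**Theorem 3.2.** *Let $J_j=[m_j,n_j)$ be intervals such that*
$$\varepsilon(J_j)\to0,\qquad\sup_j\sum_{n\in J_j}r_n<\infty,\qquad\max_{n\in J_j}\big(r_n+\|x_n-u_n\|+\|u_n-Su_n\|\big)\to0.$$
*For $(w,b)\in\mathcal B$ and $\eta>0$, there is a finite set $\mathcal B'$ of pairs $(w',b')\in\mathcal B$ with $\|b'\|\le\|b\|$ such that, for all large $j$,*
$$\min_{(w',b')\in\mathcal B'}\|x_{n_j}-w'\|^2\le\|x_{m_j}-w\|^2+\eta.$$
*If $b=0$, one can take $\mathcal B'=\{(w,0)\}$.*

*Proof.* Let $\Theta>0$ bound the sums of $r_n$. Fix $N$, put $h=\Theta/N$, and let $\mathcal B'=\{(w_i,b_i):0\le i\le N\}$ be given by (3.1) with $(w_0,b_0)=(w,b)$. If $b=0$, all these pairs coincide. Define
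$$D_i(x)=\|x-w_i\|^2,\qquad P_i(x)=2\langle b_i,x-w_i\rangle.$$
Since $\|w_i\|\le\|w\|+\Theta\|b\|$, there is $c'$ independent of $N$ and $n$ such that
$$D_i-D_{i-1}\le hP_i,\qquad|P_i(x_n)-P_{i-1}(x_n)|\le c'(\|b_i-b_{i-1}\|+h).\tag{3.2}$$

By demiclosedness, every weak limit of points $u_n$ with $n\in J_j$, $j\to\infty$, lies in $C$. The function $f(w_i,\cdot)-\frac12P_i$ is weakly lower semicontinuous on $K$ and nonnegative on $C$. Hence $2f(w_i,u_n)\ge P_i(x_n)-o(1)$, uniformly for $n\in J_j$ and $i\le N$. By (2.2),
$$D_i(x_{n+1})\le D_i(x_n)-t_nr_nP_i(x_n)+o(1)r_n+O(\varepsilon_n).\tag{3.3}$$

For $0\le\tau\le\Theta$, let $D(\tau,x)$ be the piecewise linear interpolation in $\tau$ of the values $D(ih,x)=D_i(x)$. Put $\tau_n=\sum_{m_j\le k<n}t_kr_k$. If $\tau_n,\tau_{n+1}\in[(i-1)h,ih]$, then (3.2) and (3.3) give
$$D(\tau_{n+1},x_{n+1})-D(\tau_n,x_n)\le t_nr_n|P_i(x_n)-P_{i-1}(x_n)|+o(1)r_n+O(\varepsilon_n).$$
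At most $N$ other steps occur, and on each of them the left side is at most $O(r_n+\varepsilon_n)=o(1)$. Summing and using (3.1), we find
$$D(\tau_{n_j},x_{n_j})-\|x_{m_j}-w\|^2\le c'h\sum_{i=1}^N(\|b_i-b_{i-1}\|+h)+o(1)\le c'\Big(\frac{\Theta\|b\|}{\sqrt N}+\frac{\Theta^2}N\Big)+o(1).$$
As $D(\tau,x)\ge\min_iD_i(x)$, it remains to take $N$ large. □

## 4. Explicit Method

We first prove the convergence theorem.

**Theorem 4.1.** *Let $K\subset H$ be nonempty, closed and convex, let $f$ satisfy (A1)–(A4), and let $g:H\to H$ be a contraction. Assume (C), $F\ne\emptyset$, and (S1) or (S2). Let $r_n>0$ and $r_n\ge\rho_n\ge0$, where either*

*(i) $\bar d(\{n:\rho_n^2\le M\varepsilon_n\})=0$ for every $M>0$, or*

*(ii) $\ell_{n+1}-\ell_n\to0$ and (D) holds.*

*Then $\{x_n\}$ and $\{u_n\}$ defined by (1.4) converge strongly to the fixed point $x^*$ of $P_Fg$. For $g=0$, this is the minimum-norm element of $F$.*

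*Proof.* We keep the normalization $x^*=0$. Since $\|u_n\|\le\|x_n\|$, it suffices to treat $x_n$. Suppose that $x_n\not\to0$, and take $\delta,\mu,G$ from Lemma 2.4.

**Step 1.** *Case (i).* For large $k\in G$, (2.7) with $l=k+1$ gives $\langle a,y_k\rangle\ge\delta$ and $\Delta_k\le c\varepsilon_k$. By (2.5), under either (S1) or (S2),
$$\|x_k-u_k\|+\|u_k-Su_k\|\to0\qquad(k\in G,\ k\to\infty).\tag{4.1}$$
Under (i), there are $k_j\in G$ with $k_j\ge j$ and $\rho_{k_j}^2>j\varepsilon_{k_j}$. Then $\sigma_{k_j}^2\le c/j$. By (2.4), (4.1) and Lemma 2.2, a weak cluster point $z$ of $\{u_{k_j}\}$ lies in $F$. Since $y_{k_j}-u_{k_j}\to0$, we have $\langle a,z\rangle\ge\delta$, contradicting (2.1).

From now on we assume (ii).

**Step 2.** *Choice of blocks.* For each fixed $L$,
$$\max_{k\le n\le k+L\ell_k}|\ell_n/\ell_k-1|\to0\qquad(k\to\infty).\tag{4.2}$$
For an integer $M\ge1$, put $\pi_M(k)=k+\lceil M\ell_k\rceil$. For large $k$ this map is nondecreasing and at most two-to-one. By (4.2), $\varepsilon_{\pi_M(k)}/\varepsilon_k\to1$ and $\varepsilon(\pi_M(W_k)\setminus W_k)\to0$. Thus $\bar d(\pi_M^{-1}E)\le2\bar d(E)$ for every $E$.

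By (D), choose $L_M\ge M$ with $\bar d(E(M,L_M))\le2^{-M-2}\mu$. Since $\bar d(G)\ge\mu$, there are $k_j\in G$, $k_j\ge j$, such that
$$\pi_M(k_j)\notin E(M,L_M)\qquad(1\le M\le j).\tag{4.3}$$

Write $\ell=\ell_{k_j}$ and $\mathcal I_j(L)=[k_j,k_j+L\ell]\cap\mathbb N$. For fixed $L\ge1$, this interval has weight $(L+o(1))/\ell$. So for large $j$, (2.7) gives
$$\sum_{\mathcal I_j(L)}\Delta_n\le\frac{cL}\ell,\qquad\sum_{\mathcal I_j(L)}\varepsilon_n(\langle a,y_n\rangle-\delta)\ge0,\tag{4.4}$$
with $c$ independent of $L$. By (2.5) and the Cauchy-Schwarz inequality,
$$\sum_{n\in J}\|x_n-u_n\|\le c\sqrt{L|J|/\ell}\qquad(J\subset\mathcal I_j(L)).\tag{4.5}$$

**Step 3.** *We show that, for fixed $L$,*
$$\max_{n\in\mathcal I_j(L)}\big(|R_n-R_{k_j}|+\|x_n-u_n\|+\|u_n-Su_n\|\big)\to0.\tag{4.6}$$
For the first term, use (4.4) and $|R_{n+1}-R_n|\le\Delta_n+c\varepsilon_n$. The second term, and the third under (S2), are handled by (2.5) and (4.4).

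Under (S1), put $\tilde S=SP_K$ and $d_n=\|x_n-\tilde Sx_n\|$. This number differs from $\|x_n-Su_n\|$ by at most $\|x_n-u_n\|$, so it suffices to prove $\max d_n\to0$. The point $z=(1-t_n)x_n+t_n\tilde Sx_n$ satisfies
$$\|z-\tilde Sz\|\le\|z-\tilde Sx_n\|+\|x_n-z\|=d_n,\qquad\|x_{n+1}-z\|\le\|x_n-u_n\|+c\varepsilon_n.$$
Hence $d_{n+1}\le d_n+2\|x_n-u_n\|+c\varepsilon_n$.

By (4.1), $d_{k_j}\to0$. By (2.5), (4.4) and $\lambda_n\to1$, we also have $\sum_{\mathcal I_j(L)}d_n^2=o(\ell)$. Fix $\eta>0$. For each $n\in\mathcal I_j(L)$, these two facts provide $m\in[\max\{k_j,n-\eta\ell\},n]$ with $d_m=o(1)$, uniformly in $n$. Summing from $m$ to $n$ and using (4.5), we get $d_n\le o(1)+c\sqrt{L\eta}$. Letting $\eta\downarrow0$ proves (4.6).

**Step 4.** *Weak limits along the blocks.* Fix a free ultrafilter $\mathcal U$ on the indices $j$. A *selection* is a sequence $\mathbf n=(n_j)$ with $n_j\in\mathcal I_j(L)$ for some $L$ and all large $j$. Define
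$$s(\mathbf n)=\lim_{\mathcal U}\frac{n_j-k_j}{\ell_{k_j}},\qquad v(\mathbf n)=\text{weak-}\lim_{\mathcal U}x_{n_j},\qquad\sigma(\mathbf n)=\lim_{\mathcal U}\sigma_{n_j}\in[0,\infty].$$
Write $\mathbf m\le\mathbf n$ if $\{j:m_j\le n_j\}\in\mathcal U$. Any two selections are comparable, and $s(\mathbf m)<s(\mathbf n)$ implies $\mathbf m\le\mathbf n$.

By (4.6), $v(\mathbf n)$ is also the weak $\mathcal U$-limit of $u_{n_j}$ and of $y_{n_j}$. A weak cluster point of a bounded sequence in $H$ is the weak limit of a subsequence, so $v(\mathbf n)\in C$ by demiclosedness. By (2.4),
$$f(y,v(\mathbf n))\le c(1+\|y\|)\sigma(\mathbf n)\qquad\forall y\in K.\tag{4.7}$$
Call $\mathbf n$ *null* if $\sigma(\mathbf n)=0$. In that case $v(\mathbf n)\in F$.

Put $\Psi(\mathbf n,w)=\|v(\mathbf n)-w\|^2-\|v(\mathbf n)\|^2$. Since $R_{n_j}-R_{m_j}\to0$,
$$\lim_{\mathcal U}\big(\|x_{n_j}-w'\|^2-\|x_{m_j}-w\|^2\big)=\Psi(\mathbf n,w')-\Psi(\mathbf m,w).\tag{4.8}$$
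For $\mathbf m\le\mathbf n$ we claim the following.

(a) If $\mathbf m$ is null, then $\|v(\mathbf n)-v(\mathbf m)\|^2\le\|v(\mathbf n)\|^2-\|v(\mathbf m)\|^2$.

(b) If $L\ge1$ and $L>s(\mathbf n)$, then $\|v(\mathbf m)\|^2\le\|v(\mathbf n)\|^2+c\sqrt{L(s(\mathbf n)-s(\mathbf m))}$.

(c) Suppose that no selection $\mathbf q$ with $\mathbf m\le\mathbf q\le\mathbf n$ is null. Then for $(w,b)\in\mathcal B$ and $\eta>0$ there is $(w',b')\in\mathcal B$ with
$$\|b'\|\le\|b\|,\qquad\Psi(\mathbf n,w')\le\Psi(\mathbf m,w)+\eta,$$
and $w'=w$ if $b=0$. Moreover, $\|v(\mathbf m)\|\le\|v(\mathbf n)\|$.

For (a) and (b), take $w=w'=v(\mathbf m)$ in (4.8). In (a), the left side is nonpositive by (2.2), since $w\in F$. In (b), it is bounded by means of (2.3) and (4.5).

For (c), consider a selection minimizing $\sigma_n$ over $[m_j,n_j]$. It is not null. So for some $\sigma>0$, and all $j$ in a set belonging to $\mathcal U$, we have $r_n\le\|x_n-u_n\|/\sigma$ on $[m_j,n_j]$. By (4.5) and (4.6), Theorem 3.2 applies along this set of $j$. One of its finitely many pairs works on a set belonging to $\mathcal U$, and (4.8) gives the first assertion. It implies
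$$\|v(\mathbf m)\|^2\le\|v(\mathbf n)\|^2+\|v(\mathbf m)-w\|^2+\eta.$$
By Lemma 3.1(a), we may let $w\to v(\mathbf m)$ and $\eta\downarrow0$.

**Step 5.** *We show that*
$$\limsup_{s(\mathbf n)\to\infty}\langle a,v(\mathbf n)\rangle\le0.\tag{4.9}$$

*Case 1: there are null selections with arbitrarily large $s$.* Let $V$ be the supremum of $\|v(\mathbf m)\|$ over all null $\mathbf m$. We first check that $\|v(\mathbf n)\|\le V$ for every $\mathbf n$.

Let $s^*$ be the infimum of $s(\mathbf m)$ over null $\mathbf m\ge\mathbf n$. Given $\eta\in(0,1)$, choose such an $\mathbf m$ with $s(\mathbf m)<s^*+\eta$. If $s(\mathbf n)\ge s^*-\eta$, put $\mathbf n'=\mathbf n$. Otherwise take $\mathbf n'$ with $s(\mathbf n')=s^*-\eta$, so that (c) applies to $\mathbf n\le\mathbf n'$. In both situations, (b) gives
$$\|v(\mathbf n)\|^2\le\|v(\mathbf n')\|^2\le V^2+c\sqrt{2(s^*+1)\eta}.$$
Thus $\|v(\mathbf n)\|\le V$.

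Now choose a null $\mathbf m$ with $\|v(\mathbf m)\|^2>V^2-\eta^2$. By (a), for every $\mathbf n\ge\mathbf m$ the point $v(\mathbf n)$ is within $\eta$ of $v(\mathbf m)\in F$. So (4.9) follows from (2.1).

*Case 2: for some $s_0$, no selection with $s\ge s_0$ is null.* Then (c) applies to any two selections beyond $s_0$. Consequently $\|v(\mathbf n)\|$ increases to a limit $V$ as $s(\mathbf n)\to\infty$. Likewise, by monotonicity,
$$\lim_{s(\mathbf n)\to\infty}\langle w,v(\mathbf n)\rangle\ \text{ exists whenever }(w,0)\in\mathcal B.\tag{4.10}$$

Fix $M$, and put $k'=\pi_M(k_j)$. For large $j$, the interval $[k',k'+L_M\ell_{k'})$ lies in $\mathcal I_j(3L_M)$. By (4.3) and (4.4), the sums over this interval satisfy
$$\sum\rho_n^2>\frac{ML_M}{\ell_{k'}},\qquad\sum\rho_n^2\sigma_n^2\le\sum\|x_n-u_n\|^2\le\frac{cL_M}\ell.$$
Hence there is a selection $\mathbf m^M$ with $s(\mathbf m^M)\ge M$ and $\sigma(\mathbf m^M)^2\le c/M$. Put $v_M=v(\mathbf m^M)$. By (4.7) and Lemma 2.2, a subsequence of $\{v_M\}$ converges weakly to some $z\in F$. Note that $(z,0)\in\mathcal B$.

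Choose $w_M$ with $(w_M,v_M-w_M)\in\mathcal B$. Lemma 3.1(a) and (4.7) give
$$\|v_M-w_M\|^2\le f(w_M,v_M)\le cM^{-1/2}(1+\|v_M-w_M\|),$$
so $v_M-w_M\to0$.

Let $\mathbf n^M$ be any selections with $s(\mathbf n^M)\to\infty$ and $v(\mathbf n^M)\rightharpoonup z'$. Replacing them by a subsequence, we may assume $s(\mathbf n^M)>s(\mathbf m^M)$. By (c), for large $M$ there are $(w_M',b_M')\in\mathcal B$ with $b_M'\to0$ and
$$\|v(\mathbf n^M)-w_M'\|^2\le\|v_M-w_M\|^2+V^2-\|v_M\|^2+1/M\to0.$$
For $y\in C$ we have $f(y,w_M')\le\|b_M'\|\,\|y-w_M'\|$, and therefore $f(y,z')\le0$. Lemma 2.2, applied on $C$, shows that $(z',0)\in\mathcal B$.

Using (4.10) with $w=z$ and $w=z'$, we obtain $\langle z,z-z'\rangle=\langle z',z-z'\rangle=0$. Thus $z'=z\in F$, and (4.9) follows from (2.1).

**Step 6.** *Conclusion.* By (4.9), there is $s_1\ge1$ such that $\langle a,v(\mathbf n)\rangle\le\delta/2$ whenever $s(\mathbf n)\ge s_1$. For $L>s_1$, apply this to a selection maximizing $\langle a,y_n\rangle$ on $\mathcal I_j(L)\setminus\mathcal I_j(s_1)$. Multiply the second inequality in (4.4) by $\ell$ and take the $\mathcal U$-limit. We get
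$$0\le cs_1-(L-s_1)\delta/2,$$
which is false for large $L$. □

We turn to necessity. Let $x\wedge y$ denote the skew operator $z\mapsto\langle x,z\rangle y-\langle y,z\rangle x$. In a Euclidean space $X$ with orthonormal basis $p,q,e$, put $\Omega_1=p\wedge q$ and $\Omega_2=q\wedge e$. For $\theta\in\mathbb R^2$, define orthogonal operators $\Phi_\theta(s)$ by
$$\Phi_\theta'=(\Omega_1+\psi_\theta\Omega_2)\Phi_\theta,\qquad\Phi_\theta(0)=I,\qquad\psi_\theta(s)=1+\theta_1+\theta_2\sin(\sqrt2s).$$
With $\varphi=\sqrt2s$, differentiation verifies that, in the basis $p,q,e$,
$$\Phi_0(s)=\frac12\begin{pmatrix}1+\cos\varphi&-\sqrt2\sin\varphi&1-\cos\varphi\\ \sqrt2\sin\varphi&2\cos\varphi&-\sqrt2\sin\varphi\\ 1-\cos\varphi&\sqrt2\sin\varphi&1+\cos\varphi\end{pmatrix}.\tag{4.11}$$
In particular $\Phi_0(\varpi)=I$, where $\varpi=\sqrt2\pi$.

**Lemma 4.2.** *For $\chi>0$, there are $\chi'\in(0,\chi)$ and a closed disc $D\subset\mathbb R^2$ about $0$, of radius at most $1/4$, such that:*

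*(a) $\|\Phi_\theta(s)-\Phi_0(s)\|\le\chi$ for $\theta\in D$ and $0\le s\le\varpi+1$;*

*(b) every continuous $Y:D\to X$ with $\|Y(\theta)-\Phi_\theta(\varpi)p\|\le\chi'$ on $D$ takes a value in $\mathbb Rp$.*

*Proof.* Part (a) holds for all small discs. Let $\Gamma(\theta)$ be the pair of $q$- and $e$-coordinates of $\Phi_\theta(\varpi)p$, so that $\Gamma(0)=0$. By (4.11), the corresponding coordinates of $\Phi_0(s)^*\Omega_2\Phi_0(s)p$ are $(1-\cos\varphi)/2$ and $\sin\varphi/\sqrt2$. By variation of constants, the columns of $\Gamma'(0)$ are their integrals over $[0,\varpi]$ against $1$ and $\sin\varphi$. Thus
$$\Gamma'(0)=\operatorname{diag}\big(\varpi/2,\ \varpi/(2\sqrt2)\big).$$
It follows that $\langle\Gamma(\theta),\theta\rangle>0$ on the boundary of a small disc. This inequality persists under small uniform perturbations of $\Gamma$, and by Brouwer's theorem it forces a zero in the disc. □

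**Theorem 4.3.** *Assume (C) and (R), and let $\rho_n\ge0$ violate (D). On a separable Hilbert space $H=K$, there are a bifunction $f$ satisfying (A1)–(A4), a firmly nonexpansive $S$, and positive numbers $r_n\ge\rho_n$, such that $F$ is a singleton and (1.2) has no strong limit for any $x_0$.*

*Proof.* Let $H$ have the orthonormal basis $e,p_1,q_1,p_2,q_2,\dots$. We construct data for (1.4) with $g\equiv e$ and $F=\{0\}$. Translation by $-e$ then gives (1.2).

At stage $j$ the iterates will acquire a component along $p_j$. Where $\rho_n$ is small, this component travels to the direction $e$, gains from the anchor, and returns. Elsewhere it is held in place by large values of $r_n$.

**Step 1.** *Constants.* There are $M,\delta>0$ such that $\bar d(E(M,L))>\delta$ for arbitrarily large $L$. By (R), we have $\ell_{n+1}-\ell_n\to0$, so (4.2) holds, and $|\log(\ell_{n+1}/\ell_n)|\le c\varepsilon_n$. Thus there is $\Lambda$ such that $\ell_n\le\Lambda\ell_m$ whenever $m,n$ lie in an interval of weight at most $2$.

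Apply Lemma 4.2 with $\chi=t_*/12$, and put $\zeta=\chi'/(2\sqrt{2M})$. In this proof, the constants $c$ depend only on $t_*,\Lambda,M,\zeta$. The same is true of a constant $L_0\ge1$ fixed in Step 4.

We define recursively numbers $\eta_j,\omega_j>0$, a nonincreasing positive sequence $\beta_j$ with $\beta_0=1/4$, and intervals $V_j$. At stage $j$, choose $L\ge L_0$ such that
$$\bar d(E(M,L))>\delta,\qquad\eta_j:=\zeta/L\le2^{-j}\beta_{j-1}.$$
The linear operator
$$A_j=\sum_{i\le j}\eta_i\,e\wedge q_i+\sum_{i<j}\beta_i\langle q_i,\cdot\rangle q_i$$
is monotone and has norm at most $1$. Write $p=p_j$, $q=q_j$, $X=\operatorname{span}\{p,q,e\}$, and let $\Pi$ be the orthogonal projection onto $X$.

Next take a large $k$ with $\varepsilon(E(M,L)\cap W_k)>\delta$. In Steps 2–4, $o(1)$ refers to such $k\to\infty$ with $j,L$ fixed. Put
$$\ell=\min_{n\in W_k}\ell_n,\qquad\omega=\omega_j=\frac{\varpi}{t_*L\ell},\qquad U=(I-\omega\Omega_1)^{-1}:X\to X.$$

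**Step 2.** *Excursions.* Let $m_1$ be the first element of $E(M,L)\cap W_k$, and let $m_{i+1}$ be its first element not less than $m_i+2L\ell$. This produces $m_1,\dots,m_N$. The sets $[m_i,m_i+2L\ell)\cap W_k$ cover $E(M,L)\cap W_k$, and each has weight at most $3L/\ell$. So $N\ge\delta\ell/(3L)$.

For $m=m_i$, put $s_n=\omega\sum_{m\le l<n}t_l$, and let $m'=m_i'$ be the first index with $s_{m'}\ge\varpi$. Call $J=[m,m')$ an *excursion*. Then
$$t_*L\ell\le|J|\le\lceil L\ell\rceil,\qquad\sum_J\rho_n^2\le ML/\ell.\tag{4.12}$$
Consecutive excursions are separated by at least $L\ell-1$ indices. Let $V_j=[m_1,m_N')$. For large $k$, the interval $W_k\cup V_j$ has weight at most $2$. Hence $\ell/\Lambda\le\ell_n\le\Lambda\ell$ on it, $|V_j|\le c\ell^2$, and $N\le c\ell/L$.

**Step 3.** *Choice of $r_n$ on an excursion.* For $\theta\in D$ and $n\in J$, put
$$r_n=\rho_n+\frac\omega{\eta_j}\psi_\theta(s_n),\qquad B_n=(1-t_n)I+t_nU\Pi(I+r_nA_j)^{-1}|_X.$$
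Since $1/2\le\psi_\theta\le2$ and $\omega/\eta_j=\varpi/(t_*\zeta\ell)$, we have $r_n>\rho_n$ and
$$\sum_J(r_n^2+\omega^2)\le cL/\ell=o(1).\tag{4.13}$$
Clearly $\|B_n\|\le1$. As $\Pi A_j|_X=-\eta_j\Omega_2$,
$$B_n=I+t_n(\omega\Omega_1+\eta_jr_n\Omega_2)+O(r_n^2+\omega^2),\tag{4.14}$$
with an absolute implied constant. Therefore
$$\|B_n-\Phi_\theta(s_{n+1})\Phi_\theta(s_n)^*\|\le\eta_j\rho_n+c(r_n^2+\omega^2).$$
By (4.12), $\eta_j\sum_J\rho_n\le\zeta\sqrt{2M}=\chi'/2$. Also $|s_{m'}-\varpi|\le\omega$. Telescoping the products, we obtain, for large $k$ and all $\theta\in D$,
$$\|B_{m'-1}\cdots B_n-\Phi_\theta(\varpi)\Phi_\theta(s_n)^*\|\le\chi'\qquad(m\le n\le m').\tag{4.15}$$

By Lemma 4.2(b), we can fix $\theta$ so that $B_{m'-1}\cdots B_mp=\xi p$ for some real $\xi$. By (4.15) and Lemma 4.2(a), $|\xi-1|\le2\chi$, so $\xi>0$. The first-order term in (4.14) is skew, whence $\|B_nZ\|\ge(1-c(r_n^2+\omega^2))\|Z\|$. By (4.13),
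$$1-cL/\ell\le\xi\le1.\tag{4.16}$$
Further, (4.11), (4.15) and Lemma 4.2(a) give
$$\langle B_{m'-1}\cdots B_{n+1}e,p\rangle\ge\tfrac12\big(1-\cos(\sqrt2s_{n+1})\big)-t_*/4.$$
Since $s_{n+1}-s_n\le\omega$, comparison with a Riemann sum yields
$$\sum_{n\in J}\langle B_{m'-1}\cdots B_{n+1}e,p\rangle\ge\frac{\varpi/2+o(1)}\omega-\frac{t_*}4|J|\ge\Big(\frac{t_*}4+o(1)\Big)L\ell.\tag{4.17}$$

**Step 4.** *A model orbit.* For $n\in V_j$ outside the excursions, put $B_nZ=(1-t_n)Z+t_n\langle Z,p\rangle Up$. Define
$$Z_{m_1}=0,\qquad Z_{n+1}=\varepsilon_ne+(1-\varepsilon_n)B_nZ_n\qquad(n\in V_j).$$
Then $\|Z_n\|\le1$. Write $Z_n=z_np+Z_n^\perp$ with $Z_n^\perp\perp p$. Since $Up=(p+\omega q)/(1+\omega^2)$, each step outside the excursions multiplies $z_n$ by a factor in $[1-c/\ell^2,1]$, and satisfies
$$\|Z_{n+1}^\perp\|\le(1-t_*)\|Z_n^\perp\|+\omega+\varepsilon_n.$$
The separation of the excursions thus gives $\|Z_m^\perp\|\le c/\ell$ at the start of each one.

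On an excursion, $\varepsilon_n\prod_{n<l<m'}(1-\varepsilon_l)=(1+o(1))\varepsilon_m$ uniformly. Iterating the recursion and using (4.16) and (4.17), we get
$$z_{m'}\ge\xi'z_m-\frac c\ell+\frac{t_*L}{5\Lambda^2\ell}\ge\xi'z_m+\frac{t_*L}{10\Lambda^2\ell}$$
for some $\xi'\in[1-cL/\ell,1]$. We choose $L_0$ so that the last inequality holds for $L\ge L_0$.

Because $|V_j|\le c\ell^2$ and $N\le c\ell/L$, the product of all the multiplying factors on $V_j$ is at least $\exp(-c)$. Since $N\ge\delta\ell/(3L)$,
$$z_{m_N'}\ge\exp(-c)\frac{t_*\delta}{30\Lambda^2}=:c_*>0,\tag{4.18}$$
and $c_*$ does not depend on $j$.

Fix $k$ so large that these estimates hold, $N\ge2$, $V_j$ lies to the right of the earlier intervals, and $r_n\le\beta_{j-1}$ on its excursions. Put $\beta_j=\min\{\beta_{j-1},1/(j|V_j|)\}$. This ends stage $j$.

**Step 5.** *The data.* Let
$$A=\sum_{i\ge1}\eta_i\,e\wedge q_i+\sum_{i\ge1}\beta_i\langle q_i,\cdot\rangle q_i,\qquad f(x,y)=\langle Ax,y-x\rangle.$$
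Then $A$ is bounded and monotone, and $\|A-A_j\|\le2\beta_j$. Conditions (A1)–(A4) hold, and $T_r=(I+rA)^{-1}$. If $Ax=0$, then $\langle Ax,x\rangle=0$ forces all $q_i$-coordinates of $x$ to vanish, and then $Ae\ne0$ forces its $e$-coordinate to vanish. Thus $\ker A$ is the closed span of the $p_i$.

On the plane spanned by $p_j,q_j$, let $S_j$ be the resolvent of the maximal monotone operator $-\omega_j\,p_j\wedge q_j+\beta_j\partial\|\cdot\|$. With the operator $U$ of stage $j$, the definition gives
$$Fix(S_j)=\{0\},\qquad\|S_jx-Ux\|\le\beta_j,\qquad S_jx=0\ \text{ if }\|x\|\le\beta_j.$$
Let $S$ be the direct sum of the $S_j$ and the identity on $\mathbb Re$. It is firmly nonexpansive and $Fix(S)=\mathbb Re$, so $F=\{0\}$.

Recall that $T_r\to P_{\ker A}$ strongly as $r\to\infty$ [1]. For $n\in V_j$ outside the excursions, choose $r_n\ge\max\{1,\rho_n\}$ with $\|T_{r_n}Z_n-z_np_j\|\le\beta_j$. Then $\|ST_{r_n}Z_n-z_nUp_j\|\le2\beta_j$. For $n\notin\bigcup V_j$, put $r_n=\max\{1,\rho_n\}$.

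**Step 6.** *Divergence.* For $n$ in an excursion of stage $j$, let $Y=(I+r_nA_j)^{-1}Z_n$. Then $\|T_{r_n}Z_n-Y\|\le r_n\|A-A_j\|\le2\beta_j$. The vector $Y-Z_n=-r_nA_jY$ lies in $\operatorname{span}\{e,q_1,\dots,q_j\}$ and has norm at most $\beta_{j-1}$. Therefore $S$ annihilates the components of $Y$ in the earlier planes, and $\|SY-U\Pi Y\|\le\beta_j$.

Each step of (1.4) is a nonexpansive map of $x_n$. So, for every $n\in V_j$,
$$\|x_{n+1}-Z_{n+1}\|\le\|x_n-Z_n\|+3\beta_j.$$
By (4.18), $\|x_{m_1}\|+\|x_{m_N'}\|\ge c_*-3/j$ at stage $j$. Hence $x_n\not\to0$.

Suppose that $x_n\to\bar x$. Then $y_n\to\bar x$, so $Su_n\to\bar x$, and $u_n\to\bar x$ by (2.5). Thus $S\bar x=\bar x$. Since $r_n\ge1$ infinitely often and $Au_n=(x_n-u_n)/r_n$, also $A\bar x=0$. This gives $\bar x=0$, a contradiction. □

The two theorems together answer Question 1 for regular weights.

**Corollary 4.4.** *Assume (C), (R) and $\lambda_n\to1$. For $\rho_n\ge0$, the following are equivalent.*

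*(a) For every Hilbert space $H$, closed convex $K\subset H$, bifunction $f$ satisfying (A1)–(A4) and nonexpansive $S:K\to K$ with $F\ne\emptyset$, every $x_0$, and all positive $r_n\ge\rho_n$, the sequence (1.2) converges strongly to the minimum-norm element of $F$.*

*(b) Condition (D) holds.*

*If the mappings in (a) are replaced by those satisfying (S2), the equivalence holds without the assumption $\lambda_n\to1$.*

*Proof.* Condition (R) implies $\ell_{n+1}-\ell_n\to0$, so Theorem 4.1 gives sufficiency. The mapping in Theorem 4.3 belongs to both classes, which gives necessity. □

**Corollary 4.5.** *Assume (C) and (R), and let $n_1<n_2<\cdots$.*

*(a) Let the data be as in Theorem 4.1, with (S1) or (S2). If*
$$\sup_i\frac{n_{i+1}-n_i}{\ell_{n_i}}<\infty\qquad\text{and}\qquad\ell_{n_i}r_{n_i}^2\to\infty,$$
*then $x_n\to x^*$, whatever the other positive numbers $r_n$ are.*

*(b) If $(n_{i+1}-n_i)/\ell_{n_i}\to\infty$, then no lower bounds on the numbers $r_{n_i}$ alone guarantee strong convergence.*

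*Proof.* (a) Take $\rho_n=r_n$ and any $L$ exceeding the supremum. If $n_i\le k<n_{i+1}$, then $\ell_{n_i}\sim\ell_k\sim\ell_{n_{i+1}}$ by (4.2). For large $k$, the block $[k,k+L\ell_k)$ therefore contains $n_{i+1}$, and $E(M,L)$ is finite.

(b) Let $\rho_n=0$ off $\{n_i\}$, and fix $M,L$. The blocks $[m,m+L\ell_m)$ with $m\in W_k$ cover an interval of length $O(\ell_k^2)$, on which $\ell_n$ is comparable to $\ell_k$. This interval contains $o(\ell_k)$ of the $n_i$. Each of them excludes from $E(M,L)\cap W_k$ a set of weight $O(1/\ell_k)$. Hence $\bar d(E(M,L))=1$, and Theorem 4.3 applies. □

*Remark 4.6.* Theorem 4.1(i) contains Theorem 1.1, without the cone and bounded variation assumptions. Taking $\lambda_n=0$ and composing the contraction with $P_K$, we also recover Theorem 1.2. Part (i) is a modest extension of the argument in [13]. The main new results are part (ii) and its converse, Theorem 4.3.

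*Remark 4.7.* The assumption $\lambda_n\to1$ cannot simply be deleted from (S1). In $\mathbb R^2$, let $e=(1,0)$, $d=(1,1)/\sqrt2$ and $g\equiv e$. Let $S$ be the reflection in $\mathbb Re$, and $f(x,y)=\langle x-P_{\mathbb Rd}x,y-x\rangle$. Then $F=\{0\}$. Take $\lambda_n=0$, $\alpha_n=1/(n+2)$, $r_n=2^n$ for even $n$, and $r_n=2^{-n}$ for odd $n$. Conditions (C), (R) and (D) hold with $\rho_n=r_n$. However, up to summable errors,
$$\langle x_{2k+2}-e,d\rangle=(1-\alpha_{2k})(1-\alpha_{2k+1})\langle x_{2k}-e,d\rangle,$$
so $\langle x_{2k},d\rangle\to1/\sqrt2$. Thus Sow's Mann term permits resolvent parameters for which the scheme of [14] can fail.

## 5. Applications

In this section we assume (C), and that $\{r_n\}$ satisfies (i) or (ii) of Theorem 4.1.

**The split feasibility problem.** Let $A:H\to H_2$ be a nonzero bounded linear operator into a Hilbert space, let $Q\subset H_2$ be closed and convex, and put $\Omega=K\cap A^{-1}Q$.

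**Theorem 5.1.** *Let $f$ satisfy (A1)–(A4), let $EP(f)\cap\Omega\ne\emptyset$, and let $0<\tau<2/\|A\|^2$. Then (1.2), with $S=P_K(I-\tau A^*(I-P_Q)A)$, converges strongly to the minimum-norm element of $EP(f)\cap\Omega$.*

*Proof.* The map $S$ is averaged, and $Fix(S)=\Omega$ when $\Omega\ne\emptyset$ [15]. So (S2) holds, and Theorem 4.1 applies. □

**Optimization problem.** Let $h:K\to\mathbb R$ be convex and lower semicontinuous.

**Theorem 5.2.** *Assume (S1) or (S2), and that $Fix(S)\cap\operatorname{argmin}_Kh\ne\emptyset$. Then the sequence given by*
$$u_n=\operatorname*{argmin}_{y\in K}\Big(h(y)+\frac{\|y-x_n\|^2}{2r_n}\Big),\qquad x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)Su_n$$
*converges strongly to the minimum-norm element of that intersection.*

*Proof.* Use Theorem 4.1 with $f(x,y)=h(y)-h(x)$. □

We do not claim that (D) is necessary for these subclasses. For convex potentials, [13] obtains a better exponent for power sequences under (S2) with $\lambda_n=0$.

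## 6. Numerical example

We evaluate the criterion for the coefficients used in [12, Section 6], shifted by one index:
$$\alpha_n=\frac1{\sqrt{n+2}},\qquad\lambda_n=1-\frac1{\sqrt{n+2}}.$$
Here $\varepsilon_n=1/(n+2)$, so (C) and (R) hold. Fix $\xi\ge1$ and $\nu\ge0$, and impose only the bounds
$$r_{\lfloor i^\xi\rfloor}\ge i^{-\nu}\qquad(i\ge1).$$
These bounds guarantee the conclusion of Theorem 1.1 for all admissible data if and only if
$$\xi\le2\qquad\text{and}\qquad\nu<\tfrac12.$$

Indeed, for $\xi>2$ we apply Corollary 4.5(b). For $\xi\le2$, $L\ge5$ and large $k$, the number of constrained indices in $[k,k+L\ell_k)$ is comparable to $Lk^{1/\xi-1/2}$. The block average of $\rho_n^2$, divided by $\varepsilon_k$, is then comparable to $k^{(1-2\nu)/\xi}$, with constants independent of $L$. So (D) holds exactly when $\nu<1/2$.

For instance, the algorithm converges with $r_{i^2}=i^{-1/3}$ for $i\ge1$ and $r_n=2^{-n}$ at all other indices. For this choice $r_n^2/\varepsilon_n\to0$ outside a set of density zero, so neither the condition $\liminf r_n>0$ nor the ratio condition of Theorem 1.2, with weights $\varepsilon_n$, is satisfied.

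## 7. Conclusion

Under (C), (R) and $\lambda_n\to1$, condition (D) describes exactly the lower bounds on $r_n$ that guarantee strong convergence of Sow's algorithm. Gaps of order $\varepsilon_n^{-1/2}$ between the constrained indices are admissible, and gaps of larger order are not. We have not determined the exact condition for weights violating (R).
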